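# The sample size needed for testing circular symmetry of complex-valued random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to detect that a normal vector in $\mathbb C^d$ with unknown covariance matrix is not circularly symmetric. For every sample size, dimension and sequence of circularity coefficients, one explicit quantity decides, up to constant factors, whether a powerful test exists. In particular, the minimax sample size at degree of impropriety $\rho$ is $(1-\rho/2)d+\Theta(\sqrt d+1/\rho)$. It can thus be close to $d/2$, whereas tests invariant under linear maps need more than $d$ observations. The optimal tests discard coordinates, and they keep their level under every circularly symmetric law.

## 1 Introduction

Suppose $Z_1,\dots,Z_n$ are independent copies of a random vector $Z=(Z^{(1)},\dots,Z^{(d)})^\top$ in $\mathbb C^d$, and consider the hypothesis of *circular symmetry*
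$$H_0:\quad Z\overset{\mathcal D}{=}\mathrm e^{\mathrm i\vartheta}Z\quad\text{for all real }\vartheta .$$
A test has level $\alpha$ if it rejects with probability at most $\alpha$ under every law satisfying $H_0$, normal or not.

Henze, Lafaye de Micheaux and Meintanis [8] test $H_0$ by an $L^2$-distance $T_{n,\lambda}$ between empirical characteristic functions, calibrated by rotating each observation at random. Their theory keeps $d$ fixed. In their simulations with normal alternatives and $n\le200$, the power is close to the level once $d\ge50$. We ask what the best possible test can do.

The normal theory of this problem [1, 15] rests on statistics that are invariant under invertible linear maps. The work closest to ours is that of Chatelain, Le Bihan and Manton [5]. For $n/d$ tending to a limit of at least 2, they obtain null limit laws and a phase transition for Roy's test. Smaller samples are handled in [7] by first reducing to principal components. For related real-valued problems, [9] gives power envelopes of invariant tests against rank-one alternatives, and [12] gives a minimax lower bound. We know of no minimax theory for $H_0$.

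Let $Z$ be centred, with invertible covariance matrix $\Gamma=\mathbb EZZ^{\mathrm H}$. Its *circularity coefficients* $1\ge\kappa_1\ge\dots\ge\kappa_d\ge0$ are the singular values of $\Gamma^{-1/2}\mathbb E(ZZ^\top)\bar\Gamma^{-1/2}$. Its *degree of impropriety* [13] is $\rho=d^{-1}\sum_i\kappa_i^2$.

Write $\mathcal N(\kappa)$ for the class of centred normal laws with coefficients $\kappa$. These are the laws of $AS$, where $A$ is invertible and $S$ has independent normal components, called *sources*, with $\mathbb E|S^{(i)}|^2=1$ and $\mathbb E(S^{(i)})^2=\kappa_i$; see [6]. The best guaranteed power is
$$\beta_n(\kappa)=\sup_{\varphi\text{ of level }\alpha}\ \inf_{\mathcal N(\kappa)}\mathbb E\varphi .$$
Put $m=(n-d)_+$, $h=(d-n)_+$, $\kappa_i=0$ for $i>d$, and
$$\Delta^2=(m\rho)^2+\frac1{d^2}\sum_{i\ge1}i^3\kappa_{2h+i}^4 .\tag{1}$$
Our main result (Theorems 3.2 and 4.4) is that, for $0<\alpha<\beta<1$, there are constants $c,C>0$ depending only on $\alpha$ and $\beta$ such that, for all $n$, $d$ and $\kappa$,
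$$\Delta\le c\ \Longrightarrow\ \beta_n(\kappa)<\beta,\qquad\qquad \Delta\ge C\ \Longrightarrow\ \beta_n(\kappa)\ge\beta .\tag{2}$$
If only a lower bound $\rho$ for the degree of impropriety is given, the required sample size is (Theorem 5.1)
$$\Big(1-\frac\rho2\Big)d+\Theta\Big(\sqrt d+\frac1\rho\Big).$$

**Remark 1.1.** Discarding one coordinate can remove two circularity coefficients, because $\sqrt{\kappa_2}S^{(1)}+\mathrm i\sqrt{\kappa_1}S^{(2)}$ is circular. It can do no more. By the interlacing of singular values [14], the coefficients $\kappa_i'$ that remain after $k$ coordinates are discarded satisfy
$$\kappa'_i\ge\kappa_{i+2k}.\tag{3}$$
This explains the shift $2h$ in (1).

**Remark 1.2.** If $n\le d$, the invertible matrices act transitively on samples of rank $n$, so invariant tests have power at most $\alpha$.

The rotation test based on $T_{n,\lambda}$ has worst-case power at most $\alpha$ over $\mathcal N(\kappa)$ for all $n,d\ge2$. To see this, let $A$ tend to a rank-one matrix $A_0$ such that $A_0S$ is circular. The statistic and its critical value are continuous in the data, and at $A_0$ the rotation distribution has no atoms.

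**Remark 1.3.** We do not optimize the constants in (2). The infimum defining $\beta_n$ runs over all covariance matrices, and our lower bound uses very ill-conditioned ones.

Section 2 constructs the tests. Section 3 proves the lower bound, and Section 4 the matching power bounds. Section 5 derives sample sizes and treats non-normal sources.

Constants $c,C$ are absolute unless stated otherwise. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and $L^q$ norms. For a random variable $X$, the notation $X=O(a)$ means $\|X\|_q\le C_qa$ for every finite $q$.

## 2 Computation of the test statistic

Let $\mathbf Z$ be the $(n\times d)$-matrix with rows $Z_j^\top$. For $\max(m,1)\le r<n$, let $Q_r$ be the projection of $\mathbb C^n$ onto the orthogonal complement of the first $n-r$ columns of $\mathbf Z$. One QR decomposition yields all the $Q_r$. Under $\mathcal N(\kappa)$, the rank of $Q_r$ is $r$ almost surely. Put
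$$w_r=\frac{r(n-r)}{n^2},\qquad H_r=\frac{Q_r-(r/n)\mathrm I_n}{\sqrt{w_r}},\qquad R_r=\sum_{j\ne k}(H_r)_{jk}^2 .$$
No moduli are taken in $R_r$. It is real because $H_r$ is Hermitian.

If $n>d$, then $w_mR_m$ is the sum of the squared sample circularity coefficients, up to a term that is unchanged when the observations are rotated. That sum is the locally most powerful invariant statistic of [1, 15]. For $r>n-d$, the statistic $R_r$ ignores the last $d-n+r$ coordinates.

Let $\mathcal J$ be the set of powers of two $\nu$ with $\max(m,\sqrt n)\le\nu\le(d-2h)/4$. Put $b_\nu=\nu^2\kappa_{2h+4\nu}^2/d$ and $b^2=\sum_{\nu\in\mathcal J}b_\nu^2$. Against $\mathcal N(\kappa)$ we use
$$T=R_m\quad\text{if }m\rho\ge b,\qquad\qquad T=\sum_{\nu\in\mathcal J}\frac{b_\nu}{b}R_{m+\nu}\quad\text{otherwise},\tag{4}$$
with $T=0$ if $m\rho=b=0$.

Write the second statistic as $\sum_r\omega_rR_r$. Its ranks $r=m+\nu$ satisfy $\nu\le r\le2\nu$ and $\sqrt n\le r\le n/2$. Since they grow geometrically and $\sum\omega_r^2=1$,
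$$\sum_{r\le r'}\omega_r\omega_{r'}(r/r')^{1/3}\le C.\tag{5}$$

We take the calibration from [8]. Let $T^*$ be the statistic computed from $\mathrm e^{\mathrm i\Phi_j}Z_j$, $j\le n$, with independent uniform angles $\Phi_j$. Reject if $T$ exceeds the conditional $(1-\alpha)$-quantile of $T^*$. This is a randomization test, so it has level $\alpha$ for every $n$ and $d$ [10, Theorem 15.2.1].

The following lemma reduces the study of power to the variables
$$Y_r=\operatorname{tr}(H_r\bar H_r)-\frac n{n+1}=\frac1{w_r}\Big(\operatorname{tr}(Q_r\bar Q_r)-\frac{r(r+1)}{n+1}\Big).$$

**Lemma 2.1.** *Let the law of $Z$ belong to $\mathcal N(\kappa)$. Let $T=\sum\omega_rR_r$ be a single $R_r$ or the sum in (4), and put $Y=\sum\omega_rY_r$. For $y\ge1$, the test accepts with probability at most $\mathbb P(Y<y)+C/(\alpha y)$. For a single $R_r$, the last term may be replaced by $C/(\alpha y^2)$.*

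**Proof.** We have $\operatorname{tr}H_r=0$ and $\|H_r\|_F^2=n$, so $|Y_r|\le n+1$. Since $\sum\omega_r\le\sqrt n$, also $|Y|\le(n+1)\sqrt n$. In particular, we may assume $n\ge3$.

Multiply $\mathbf Z$ from the left by an independent Haar element of $SO(n)$. This changes neither the law of $\mathbf Z$ nor the value of $Y$. Below, expectations are taken over this rotation only.

For a uniform real unit vector $o$, we have $o^\top Mo=O((|\operatorname{tr}M|+\|M\|_F)/n)$. Thus $H=H_r$ satisfies $H_{jj}=O(n^{-1/2})$ and $(H^2)_{jj}=O(1)$. The fourth moments of $o$ give
$$\mathbb E\sum_jH_{jj}^2=\frac{n+\operatorname{tr}H\bar H}{n+2}.$$
Since $R_r=\operatorname{tr}H\bar H-\sum_jH_{jj}^2$, it follows that $\mathbb ET=\frac{n+1}{n+2}Y$.

The squared gradient of $\sum_jH_{jj}^2$ on $SO(n)$ is at most $16\sum_jH_{jj}^2(H^2)_{jj}=O(1)$. The Poincaré constant of $SO(n)$ is at most $C/n$ [11, Chapter 5]. Hence $\operatorname{Var}R_r\le C/n$ and $\operatorname{Var}T\le C$.

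Next, $T^*=\sum_{j\ne k}\mathrm e^{2\mathrm i(\Phi_j-\Phi_k)}\Psi_{jk}$, where $\Psi_{jk}=\sum_r\omega_r(H_r)_{jk}^2$. So the critical value is at most $\sqrt{v/\alpha}$, with $v=\sum_{j\ne k}|\Psi_{jk}|^2$.

To bound $\mathbb Ev$, generate the first two rows of the rotation by orthonormalizing independent standard normal vectors $\xi,\eta\in\mathbb R^n$. Put $\psi=\sum_r\omega_r(\xi^\top H_r\eta)^2$, using the unrotated $H_r$. The conditional mean of $\psi$ given these two rows is $n(n-1)\Psi_{12}+n\Psi_{11}$, and $n\Psi_{11}=O(\sqrt n)$. Wick's formula and Hölder's inequality for traces give
$$\mathbb E|\psi|^2\le\Big(\sum_r\omega_r\operatorname{tr}H_r\bar H_r\Big)^2+\sum_{r,r'}\omega_r\omega_{r'}\Big\{2(\operatorname{tr}H_rH_{r'})^2+6\sqrt{\operatorname{tr}H_r^4\,\operatorname{tr}H_{r'}^4}\Big\}.$$
For a single rank, the double sum is at most $8n^2$. For $r\le r'\le n/2$, we have $|\operatorname{tr}H_rH_{r'}|\le2n\sqrt{r/r'}$ and $\operatorname{tr}H_r^4\le2n^2/r$, so (5) bounds it by $Cn^2$. Jensen's inequality now yields
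$$\mathbb Ev\le C(1+Y^2/n^2).$$
This is at most $C(1+|Y|)$ in general, and at most $C$ for a single rank.

If $Y\ge y$, acceptance implies $T\le Y/2$ or $v\ge\alpha Y^2/4$. The inequalities of Chebyshev and Markov finish the proof. ∎

## 3 The role of the unknown covariance matrix

An unknown covariance matrix can hide the part of each column of $\mathbf Z$ that lies in the span of earlier columns. This is the idea behind the Hunt–Stein argument [10, Chapter 8] for triangular groups. We bound the information that remains by the second moment method, one block of columns at a time.

**Lemma 3.1.** *Let $F$ be an $(n\times r)$-matrix with orthonormal columns. Let $\mathbf X$ be the data matrix of $p\le r$ independent sources whose squared coefficients have sum $t$, and let $M$ be an independent Haar unitary matrix of order $p$. If*
$$\gamma:=\|F^\top F\|^2\,rt/p\le c,$$
*then the density $L$ of $F^{\mathrm H}\mathbf XM$ with respect to the standard circular normal law satisfies $\mathbb E_0L^2\le\exp(C\gamma^2)$.*

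**Proof.** Assume $t>0$. Let $D$ be the diagonal matrix of the coefficients, and put $B=(F^\top F)^{\mathrm H}F^\top F$. Then $\|B\|\|D\|^2\le\gamma\le1/2$.

Given $M$, the matrix $F^{\mathrm H}\mathbf XM$ is normal, with identity covariance and pseudo-covariance $F^{\mathrm H}\bar F\otimes M^\top DM$. For two such laws with pseudo-covariances $P,P'$ of norm less than one, a Gaussian integral shows that the product of the densities has mean $|\det(\mathrm I-P\bar P')|^{-1}$. Haar invariance therefore gives $\mathbb E_0L^2=\mathbb E\mathrm e^{f(M)}$, where
$$f(M)=\sum_{l\ge1}\frac{\operatorname{tr}B^l}{l}\operatorname{Re}\operatorname{tr}(M^\top DMD)^l .$$
Replacing $M$ by $\mathrm e^{\mathrm i\vartheta}M$ shows that $\mathbb Ef=0$. Termwise differentiation gives
$$|\nabla f|\le2\sum_{l\ge1}r\|B\|^l\|D\|^{2l-2}\|DMD\|_F\le4\gamma\,\frac pt\,\|DMD\|_F .$$

The unitary group satisfies a logarithmic Sobolev inequality with constant $C/p$ [11, Chapter 5]. By [4, Theorem 2.1], this implies $\mathbb E\mathrm e^f\le\mathbb E\exp(C|\nabla f|^2/p)$ for centred $f$. Now $t^{-2}\|DMD\|_F^2$ is a convex combination of the $|M_{ij}|^2$, and $\mathbb E|M_{11}|^{2l}\le l!/p^l$. By Jensen's inequality,
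$$\mathbb E\mathrm e^f\le\mathbb E\exp(C\gamma^2p|M_{11}|^2)\le(1-C\gamma^2)^{-1}.\qquad∎$$

**Theorem 3.2.** *For all $n$, $d$, $\kappa$ and $\alpha$, we have $\beta_n(\kappa)\le\alpha+C\Delta^{2/3}$. This remains true if the level is required only under circular normal laws.*

**Proof.** *Step 1: reduction to residuals.* Split a random $(n\times d)$-matrix $\mathbf S$ into consecutive blocks of columns $\mathbf S_0,\mathbf S_1,\dots$. Let the *residual* $E_a$ be the projection of $\mathbf S_a$ onto the orthogonal complement of the earlier columns.

We compare two laws of $\mathbf S$. Under the first, its entries are independent and standard circular normal. Under the second, it is a mixture of samples from $\mathcal N(\kappa)$. Let $\mathbb P_0$ and $\mathbb P_1$ be the corresponding laws of $(E_a)_a$.

Take independent standard circular normal matrices $G_a$ and numbers $\sigma_a>0$, and put
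$$\mathbf Z_0=\mathbf S_0,\qquad \mathbf Z_a=\mathbf S_a+\sigma_a(\mathbf Z_0,\dots,\mathbf Z_{a-1})G_a.$$
Then $\mathbf Z=\mathbf SA^\top$ with $A$ invertible and independent of $\mathbf S$. So $\mathbf Z$ is a mixture of null samples or of samples from $\mathcal N(\kappa)$, respectively.

We can write $\mathbf S_a=E_a+(\mathbf Z_0,\dots,\mathbf Z_{a-1})K_a$, where $K_a$ depends only on $\mathbf S$ and the earlier $\sigma_{a'}G_{a'}$. Hence $\mathbf Z$ is a fixed function of the residuals and of the matrices $G_a'=G_a+K_a/\sigma_a$. If $\sigma_1,\sigma_2,\dots$ are successively chosen large, then under both laws $(\mathbf S,G')$ is arbitrarily close in total variation to $(\mathbf S,G)$. It follows that
$$\beta_n(\kappa)\le\alpha+\mathrm{TV}(\mathbb P_0,\mathbb P_1).\tag{6}$$

*Step 2: choice of the blocks.* Any two sources have a standard circular linear combination (Remark 1.1). If $n\le d/2$, place $n$ such combinations, formed from disjoint pairs, in the first block. All later residuals vanish, so $\mathbb P_0=\mathbb P_1$.

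Now let $n>d/2$. Put $d_0=d-2h\ge1$ and $x_i=\kappa_{2h+i}^2$. Choose $0=i_0<i_1<\dots<i_J=d_0$ as follows. If $d_0<2\max(m,1)$, take $J=1$. Otherwise take $i_1=\max(m,1)$ and $2\le i_a/i_{a-1}<4$ for $a\ge2$. Let $I_a=\{i_{a-1}+1,\dots,i_a\}$. The blocks are, in this order:

- the $h$ circular combinations of the source pairs $(1,2),\dots,(2h-1,2h)$;
- for $a=J,J-1,\dots,1$, the sources with indices in $2h+I_a$, mixed by an independent Haar unitary matrix;
- $h$ further combinations that complete a basis of the first $2h$ sources.

The first block has the same law in both cases. If $h>0$, the last block is preceded by $n$ linearly independent columns, so its residual vanishes.

*Step 3: the middle blocks.* Put $p_a=|I_a|$ and $t_a=\sum_{i\in I_a}x_i$. The columns preceding the block $I_a$ have an orthogonal complement of dimension $r_a=m+i_a$. Let $F_a$ be an orthonormal basis of it, chosen as a function of the earlier residuals. The block is independent of these residuals. Lemma 3.1 thus applies to its conditional law, with $\gamma_a=\|F_a^\top F_a\|^2r_at_a/p_a$.

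Under $\mathbb P_0$, the span of $F_a$ is uniformly distributed. A uniform unit vector $u\in\mathbb C^n$ satisfies $\mathbb P(|u^\top u|^2>x)=(1-x)^{(n-1)/2}$ for $0\le x<1$ [5, Proposition 2]. Using a $1/4$-net of the unit sphere in $\mathbb C^{r_a}$, we get
$$\mathbb P_0\big(\|F_a^\top F_a\|^2>4x\big)\le9^{2r_a}\mathrm e^{-(n-1)x/2}.$$
Therefore $\mathbb E_0\|F_a^\top F_a\|^4\le C(r_a/n)^2$, and
$$\mathbb E_0\gamma_a^2\le Cq_a^2,\qquad q_a:=\frac{r_a^2t_a}{np_a}.$$

For $a\ge2$, we have $r_a\le2i_a$, $p_a\ge i_a/2$, and $i>i_a/4$ on $I_a$. The Cauchy–Schwarz inequality gives $q_a^2\le Cn^{-2}\sum_{i\in I_a}i^3x_i^2$. If $m=0$, then $q_1=x_1/n$. If $m\ge1$, then either $(p_1,r_1)=(m,2m)$, or $p_1=d$ and $r_1=n<3m$; in both cases $q_1\le4m\rho$. Since $n>d/2$, we conclude that
$$\mathbb E_0\sum_a\gamma_a^2\le C\Delta^2 .$$

*Step 4: stopping.* Fix a small $\delta>0$. Each $\gamma_a$ is known before its block is seen. Let $\mathbb P'$ follow the conditional laws of $\mathbb P_1$ as long as the running sum of the $\gamma_a^2$, including the current one, is at most $\delta$, and those of $\mathbb P_0$ afterwards.

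By Lemma 3.1 and successive conditioning, $\mathbb E_0(\mathrm d\mathbb P'/\mathrm d\mathbb P_0)^2\le\mathrm e^{C\delta}$, so $\mathrm{TV}(\mathbb P',\mathbb P_0)\le C\sqrt\delta$. Moreover,
$$\mathrm{TV}(\mathbb P_1,\mathbb P')\le\mathbb P'\Big(\sum_a\gamma_a^2>\delta\Big)\le C\sqrt\delta+C\Delta^2/\delta.$$
If $\Delta$ is small and positive, take $\delta=\Delta^{4/3}$ and use (6). If $\Delta=0$, let $\delta\to0$. For the remaining values of $\Delta$ the assertion is trivial. ∎

## 4 Finite-sample power results

We first study the effect of projecting out one source. For an orthogonal projection $Q$ of rank $s$ in $\mathbb C^n$, put
$$B=Q\bar QQ,\qquad U=\operatorname{tr}B,\qquad W=\operatorname{tr}B^2,\qquad\tau=\frac U{s(s+1)},$$
$$B^\circ=B-\frac UsQ,\qquad V=\|B^\circ\|_F^2 .$$
Since $0\le B\le Q$ and $V\le\|Q(\mathrm I-\bar Q)Q\|_F^2$,
$$U\le s,\qquad U^2\le sW,\qquad V\le W\le\min(U,U^2),\qquad V\le n-s.\tag{7}$$

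**Lemma 4.1.** *Let $s\ge2$, and let $g\in\mathbb C^n$ have i.i.d. centred normal entries with $\mathbb E|g_j|^2=1$ and $\mathbb Eg_j^2=\theta\in[0,1]$. Put $u=Qg/|Qg|$, and let $U',\tau',W'$ belong to $Q-uu^{\mathrm H}$. Then*
$$\mathbb E\tau'-\tau=\theta^2\tau^2+O\big(\theta^2\tau^2s^{-1/2}+(\theta^2V+\sqrt V)s^{-4}+\tau s^{-5/2}\big),\tag{8}$$
$$\tau'-\mathbb E\tau'=O\big(\sqrt Vs^{-3}+\theta\tau^{3/2}s^{-1}+\tau s^{-2}\big),\tag{9}$$
$$W'=W(1-4/s)+2U^2/s^2+\zeta+O\big(W(\theta^2\tau+s^{-3/2})\big),\tag{10}$$
*where $\mathbb E\zeta=0$ and $\zeta=O(W/s)$. In particular, by (7),*
$$\tau'-\tau=O(\tau/s),\qquad\mathbb E\tau'-\tau=\theta^2\tau^2+O(\tau s^{-3/2}),\qquad W'-W=O(W/s).\tag{11}$$

**Proof.** The centred quadratic forms $g^{\mathrm H}Mg-\operatorname{tr}M$ and $g^\top Mg-\theta\operatorname{tr}M$ are $O(\|M\|_F)$. In particular, $\delta=1-|Qg|^2/s$ is $O(s^{-1/2})$, and $\mathbb P(\delta>1/2)\le C_qs^{-q}$ for all $q$.

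For $M=QMQ$,
$$u^{\mathrm H}Mu=g^{\mathrm H}Mg/s+\delta\,u^{\mathrm H}Mu.\tag{12}$$
We have $|\operatorname{tr}M|\le\sqrt s\|M\|_F$ and $|u^{\mathrm H}Mu|\le\|M\|_F$. Splitting according to whether $\delta\le1/2$ shows that $u^{\mathrm H}Mu=O(\|M\|_F/\sqrt s)$. Inserting this into (12) gives the first of the relations
$$u^{\mathrm H}Mu=\frac{\operatorname{tr}M}s+O\Big(\frac{\|M\|_F}s\Big),\qquad u^\top Mu=\frac{\theta\operatorname{tr}M}s+O\Big(\frac{\|M\|_F}s\Big).\tag{13}$$
The second holds for $M=\bar QMQ$, by the same argument.

Put $z=u^\top u$. Expanding the trace gives $U'=U-2u^{\mathrm H}Bu+|z|^2$, that is,
$$\tau'-\tau=\frac{-2u^{\mathrm H}B^\circ u+|z|^2-2\tau}{s(s-1)}.\tag{14}$$
By (13), $u^{\mathrm H}B^\circ u=O(\sqrt V/s)$. Wick's formula gives
$$\operatorname{Cov}(g^{\mathrm H}B^\circ g,\,g^{\mathrm H}Qg)=\operatorname{tr}B^\circ Q+\theta^2\operatorname{tr}B^\circ\bar Q=\theta^2V.$$
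Iterating (12) once, we obtain $\mathbb Eu^{\mathrm H}B^\circ u=-\theta^2V/s^2+O(\sqrt V/s^2)$.

The symmetric matrix $M=\bar QQ$ has $\operatorname{tr}M=\|M\|_F^2=U$, and $z=u^\top Mu$. Hence $z=\theta U/s+O(\sqrt U/s)$, and
$$|z|^2=\theta^2U^2/s^2+O\big((\theta U^{3/2}+U)/s^2\big).$$
Moreover, $s(1-\delta)z=g^\top Mg$ has second absolute moment $\theta^2U^2+2U$. Thus
$$\mathbb E|z|^2=(\theta^2U^2+2U)s^{-2}\big(1+O(s^{-1/2})\big).$$
Substitution in (14) proves (8) and (9).

Expanding $W'$ in the same way gives
$$W'=W-4u^{\mathrm H}B^2u+2(u^{\mathrm H}Bu)^2+4\operatorname{Re}(\bar z\,u^\top M^2u)-4|z|^2u^{\mathrm H}Bu+|z|^4 .$$
Take $\zeta=-4(g^{\mathrm H}B^2g-W)/s$. By (7), (12) and (13),
$$u^{\mathrm H}B^2u=g^{\mathrm H}B^2g/s+O(Ws^{-3/2}),\qquad(u^{\mathrm H}Bu)^2=U^2/s^2+O(Ws^{-3/2}).$$
Finally, $\operatorname{tr}M^2=W$, $\|M^2\|_F^2=\operatorname{tr}B^3\le W\min(1,U)$, and $|z|^2\le u^{\mathrm H}Bu=O(U/s)$. With (7) and (13), these facts show that each of the last three terms of $W'$ is $O(W(\theta^2\tau+s^{-3/2}))$. ∎

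From now on, let the law of $Z$ belong to $\mathcal N(\kappa)$. Let $t_r$ be the sum of the squared circularity coefficients of $(Z^{(1)},\dots,Z^{(n-r)})^\top$, and put
$$\mu_r=\frac{r\,t_r}{n-r}\le r.$$

**Theorem 4.2.** *We have $\mathbb P(Y_r<\mu_r/8)\le C\mu_r^{-1/2}$. The test based on $R_r$ has power at least $1-C\mu_r^{-1/2}-C/(\alpha\mu_r^2)$.*

**Proof.** By Lemma 2.1, it suffices to prove the first claim. Write $p=n-r$, $t=t_r$ and $\mu=\mu_r$.

The first $p$ columns of $\mathbf Z$ span the same space as the $p$ independent source columns of this subvector. Label these $g_n,\dots,g_{r+1}$ *in an arbitrary order*, with coefficients $\theta_n,\dots,\theta_{r+1}$. Projecting them out successively leads from $\mathrm I_n$ to $Q_r$. Let $U_s,\tau_s,V_s,W_s$ belong to the projection of rank $s$, and let $\mathbb E_s$ denote expectation given $g_n,\dots,g_{s+1}$. Then
$$\tau_n=\frac1{n+1},\qquad Y_r=K(\tau_r-\tau_n),\qquad K=\frac{(r+1)n^2}p.$$
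Fix $L\ge1$, and put $\Lambda_s=\sum_{l>s}\theta_l^2\tau_l$ and $I_s=\mathbf 1\{\Lambda_s\le L\}$. In Steps 1 and 2, constants may depend on $L$.

*Step 1: moments.* Let $q$ be a positive integer. By (11),
$$\mathbb E_s\tau_{s-1}^q\le\tau_s^q\exp(q\theta_s^2\tau_s+C_qs^{-3/2}),$$
so $\mathbb E\,\mathrm e^{-q\Lambda_s}\tau_s^q\le C_qn^{-q}$. Likewise, (10), (11) and Young's inequality give
$$\mathbb E_sW_{s-1}^q\le W_s^q\exp\Big(-\frac{7q}{2s}+C_q\theta_s^2\tau_s+C_qs^{-3/2}\Big)+\frac{C_q}s\Big(\frac{U_s^2}s\Big)^q .$$
We may take $C_q\ge2q$. Then $y_s=\mathbb E\,\mathrm e^{-C_q\Lambda_s}W_s^q$ satisfies $y_n=n^q$ and
$$y_{s-1}\le y_s\exp\Big(-\frac{7q}{2s}+C_qs^{-3/2}\Big)+C'_q\,s^{3q-1}n^{-2q}.$$
Since $7/2>3$, iteration yields $y_s\le C''_q(s^3/n^2)^q$. Therefore
$$I_s\tau_s=O(1/n),\qquad I_sW_s=O(s^3/n^2),\qquad I_sV_s=O(ps^3/n^3).\tag{15}$$
The last bound uses $V_s\le W_s$ if $p\ge n/2$, and $V_s\le p$ otherwise.

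*Step 2: decomposition.* The martingale differences $N_s=KI_s(\tau_{s-1}-\mathbb E_s\tau_{s-1})$ satisfy, by (9) and (15),
$$\mathbb EN_s^2\le C\Big(\frac{r^2n}{ps^3}+\frac{\theta_s^2r^2n}{p^2s^2}+\frac{r^2n^2}{p^2s^4}\Big).\tag{16}$$
We use $\sum_{s=r+1}^ns^{-a}\le C_a(p/n)r^{1-a}$ for $a>1$, together with $nt/p^2\le1+\mu$ and $n\le2pr$. This gives $\sum_s\mathbb EN_s^2\le C(1+\mu)$.

By (8) and (15),
$$I_s(\mathbb E_s\tau_{s-1}-\tau_s-\theta_s^2\tau_s^2)=O(\theta_s^2n^{-2}s^{-1/2}+n^{-1}s^{-5/2}).$$
Summing over $s$, we find a variable $\varepsilon$ such that, on $\{\Lambda_r\le L\}$,
$$Y_r=K\sum_s\theta_s^2\tau_s^2+\sum_sN_s+\varepsilon,\qquad\|\varepsilon\|_2\le C(1+\mu)r^{-1/2}.\tag{17}$$

*Step 3: the drift.* Take $L=1$. We may assume that $\mu$, and hence $r$, is large. Put $\xi_s=\tau_{s-1}/\tau_s-1$, with $\xi_s=0$ if $\tau_s=0$. By (11),
$$\mathbb E_s\xi_s=\theta_s^2\tau_s+O(s^{-3/2}),\qquad\mathbb E_s\xi_s^2\le Cs^{-2}.$$
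By the inequalities of Markov and Doob, there is an event of probability at least $1-Cr^{-1/2}$ on which $\sum\xi_s^2\le r^{-1/2}$ and all partial sums of $\xi_s-\mathbb E_s\xi_s$ have modulus at most $r^{-1/4}$. On this event,
$$\log(\tau_s/\tau_n)\ge\Lambda_s-Cr^{-1/4}\ge\Lambda_s-\tfrac14\qquad(r\le s\le n).$$
If $\Lambda_r>1$, this gives $\tau_r\ge2\tau_n$, so $Y_r\ge K\tau_n\ge\mu$. If $\Lambda_r\le1$, we use $\tau_s\ge1/(2n)$, which makes the first term in (17) at least $\mu/4$. The sum of the other two has second moment at most $C\mu$, so it falls below $-\mu/8$ with probability at most $C/\mu$. ∎

To reach the boundary (1), the signals of different ranks must be added up. The difficulty is that each rank has its own sources, and hence its own martingale. We use the contrast between noise sensitivity and noise stability, an idea from [3]. Resampling many more than $r$ sources refreshes $Y_r$, whereas resampling many fewer than $r'$ suitably chosen sources hardly changes $Y_{r'}$.

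Call a rank $r$ *$L$-regular* if $4\le\sqrt n\le r\le n/2$ and $t_r\le L\sqrt n$.

**Lemma 4.3.** *If $r\le r'$ are $L$-regular, then*
$$|\mathbb EY_r-\mu_r|\le C_L\sqrt{r/n},\qquad|\operatorname{Cov}(Y_r,Y_{r'})|\le C_L(r/r')^{1/3}.$$

**Proof.** We keep the notation of the last proof and let constants depend on $L$. Since $\tau_s\le1/s$, we have $\Lambda_r\le t/r\le L$ for every order of the sources. Thus all $I_s$ equal one.

Burkholder's inequality, (11) and (15) give
$$\|\tau_s-\tau_n\|_4\le C(r^{-1/2}+t/n)/n\le Cr^{-1/2}/n.$$
Also $(1+\mu)r^{-1/2}\le C\sqrt{r/n}$. So (16) and (17) become
$$Y_r=\mu_r+\sum_{s>r}N_s+\varepsilon',\qquad\mathbb EN_s^2\le Cr^2/s^3,\qquad\|\varepsilon'\|_2\le C\sqrt{r/n}.\tag{18}$$
This proves the first claim and shows that $\operatorname{Var}Y_r\le C$.

Next we bound the gradient of $Y_r$ with respect to its source columns. Fix a column $g$, treat it last, and use the notation of Lemma 4.1 with $s=r+1$. Since $U'=U-2u^{\mathrm H}Bu+|z|^2$ and $|z|^2\le|Q\bar u|^2=u^{\mathrm H}Bu$,
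$$|\nabla_gU'|\le8|Bu|/|Qg|.$$
Conditionally on $Q$, we have $|Bu|^2=O(W/s)$ by (13), and $|Qg|^2$ is stochastically larger than $\chi_s^2/2$. With (15), this gives $\mathbb E|\nabla_gU'|^2\le Cr/n^2$. Sum over the columns and divide by $w_r^2$ to obtain
$$\mathbb E|\nabla Y_r|^2\le Cn/r.\tag{19}$$

Let $\mathbf S$ be the source matrix belonging to $r$. The one belonging to $r'$ is $\mathbf S$ times a matrix with orthonormal columns. Hence (19) for $r'$ remains valid when $Y_{r'}$ is viewed as a function of $\mathbf S$.

Put $k=\lceil r^{2/3}r'^{1/3}\rceil\le n/2$. Among the $n-r\ge n/2$ columns of $\mathbf S$, there are $k$ that together contribute at most $Ck/r'$ to $\mathbb E|\nabla Y_{r'}|^2$. Let $\mathcal G$ be generated by the other columns. The variable $Y_{r'}$ is a bounded rational function of normal variables, so it is smooth along almost every line. The Gaussian Poincaré inequality applies and gives
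$$\|Y_{r'}-\mathbb E(Y_{r'}\mid\mathcal G)\|_2^2\le Ck/r'.$$
Now use (18) with these $k$ columns placed last. Then
$$\operatorname{Var}\mathbb E(Y_r\mid\mathcal G)\le C\sum_{s>r+k}\frac{r^2}{s^3}+C\frac rn\le C\Big(\frac{r^2}{k^2}+\frac rn\Big).$$
Finally,
$$\operatorname{Cov}(Y_r,Y_{r'})=\operatorname{Cov}\big(\mathbb E(Y_r\mid\mathcal G),Y_{r'}\big)+\operatorname{Cov}\big(Y_r,\,Y_{r'}-\mathbb E(Y_{r'}\mid\mathcal G)\big).$$
Its modulus is at most $C(r/k+\sqrt{r/n}+\sqrt{k/r'})\le C(r/r')^{1/3}$. ∎

**Theorem 4.4.** *For $0<\alpha<\beta<1$, there is a constant $C_{\alpha,\beta}$ such that, if $\Delta\ge C_{\alpha,\beta}$, the test based on (4) has power at least $\beta$ against every law in $\mathcal N(\kappa)$.*

**Proof.** Define $b_\nu=\nu^2\kappa^2_{2h+4\nu}/d$ for all powers of two. Grouping the indices $4\nu\le i<8\nu$ in (1) gives $\Delta^2\le(m\rho)^2+C+C\sum_\nu b_\nu^2$. The terms with $\nu\notin\mathcal J$ are of three kinds.

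- If $\nu>(d-2h)/4$, then $b_\nu=0$.
- If $\nu<m$, we use $b_\nu\le\nu\rho/4$. These terms contribute at most $(m\rho)^2$.
- Otherwise $m\le\nu\le d/4$ and $\nu<\sqrt n$. Then $n\le2d$ and $b_\nu\le2\nu^2/n$, so these terms contribute at most $C$.

Consequently,
$$\Delta^2\le C\big(1+(m\rho)^2+b^2\big).\tag{20}$$
If $m\rho\ge b$, then $\mu_m=m\rho$ is large, and Theorem 4.2 applies.

Otherwise $b$ is large, and hence so is $n$. For $r=m+\nu$ with $\nu\in\mathcal J$, the number of discarded coordinates is $h+\nu$. By (3), $t_r\ge2\nu\kappa_{2h+4\nu}^2$. Thus $\mu_r\ge2b_\nu$ and $\sum\omega_r\mu_r\ge2b$.

A rank in this sum that is not $L$-regular has $\mu_r\ge Lr/\sqrt n$. By Theorem 4.2 and a geometric series, all these ranks satisfy $Y_r\ge\mu_r/8$, except on an event of probability $CL^{-1/2}$. By Lemma 4.3 and (5), the sum of $\omega_r(Y_r-\mu_r)$ over the $L$-regular ranks has second moment at most $C_L$.

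Lemma 2.1 with $y=b/8$ now bounds the probability of acceptance by
$$CL^{-1/2}+C_Lb^{-2}+C/(\alpha b).$$
Choose first $L$ and then $C_{\alpha,\beta}$ large. ∎

**Remark 4.5.** The weights in (4) depend on $\kappa$, but the set $\mathcal J$ does not. One may instead use each of the $N\le1+\log_2d$ statistics $R_m$ (if $m\ge1$) and $R_{m+\nu}$, $\nu\in\mathcal J$, at level $\alpha/N$. For large $\Delta$, (20) shows that one of them has $\mu_r\ge c\Delta/\sqrt N$. By Theorem 4.2, this single test has power at least $\beta$ for every $\kappa$ with $\Delta\ge C_{\alpha,\beta}\log(2d)$.

## 5 Applications

In this section, constants may depend on $\alpha$ and $\beta$, where $0<\alpha<\beta<1$.

### 5.1 A given degree of impropriety

Let $n^*(d,\rho)$ be the least $n$ for which some level-$\alpha$ test has power at least $\beta$ against all centred normal laws with invertible $\Gamma$ and degree of impropriety at least $\rho$.

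**Theorem 5.1.** *For all $d\ge1$ and $0<\rho\le1$,*
$$c\Big(\sqrt d+\frac1\rho\Big)\le n^*(d,\rho)-\Big(1-\frac\rho2\Big)d\le C\Big(\sqrt d+\frac1\rho\Big).$$
*The upper bound is attained, without knowledge of $\rho$, by the test based on $R_r$ with $r=\max(n-d,\lceil C_0\sqrt d\rceil)$, where $C_0$ is a suitable constant.*

**Proof.** Put $t=d\rho$. For the upper bound, let $C_0\ge1$ and $n\ge d-t/2+3C_0(\sqrt d+d/t)$. Then $r<n$ and $\mu_r\ge rt_r/d$.

If $r>n-d$, then $r\le2C_0\sqrt d$, and (3) gives $t_r\ge t-2(d-n+r)\ge2C_0\sqrt d$. If $r=n-d$, then $t_r\ge t$, and either $t\ge\sqrt d$ or $r\ge3C_0d/t$. In every case $\mu_r\ge C_0$, so Theorem 4.2 applies when $C_0$ is large.

For the lower bound, let $\epsilon\in(0,1)$ and $n\le d-t/2+\epsilon^2(\sqrt d+d/t)/4$. If $t\ge\epsilon\sqrt d$, then $m=0$ and $t-2h\le\epsilon\sqrt d$. If $t<\epsilon\sqrt d$, then $m\rho\le\epsilon$. In both cases,
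$$m\rho\le\epsilon,\qquad t':=(t-2h)_+\le\epsilon\sqrt d.$$
Take $\lfloor t\rfloor$ coefficients equal to one, the next equal to $\sqrt{t-\lfloor t\rfloor}$, and the others equal to zero. Then $i\kappa_{2h+i}^2\le t'$ for all $i$, and $\kappa_{2h+i}=0$ for $i>t'+1$. Hence
$$\Delta\le\epsilon+t'(t'+1)/d\le3\epsilon.$$
For small $\epsilon$, Theorem 3.2 gives $\beta_n(\kappa)<\beta$. ∎

The behaviour therefore changes when $\rho$ is of order $d^{-1/2}$. Well below this value, one needs $d+\Theta(1/\rho)$ observations, and the invariant statistic $R_m$ achieves this. Well above it, fewer than $d$ observations suffice, and no invariant test is optimal.

### 5.2 Particular sequences of coefficients

If all $\kappa_i^2$ equal $\rho$, as in the equi-correlated model of [5], then $\Delta$ is of order $\rho\min(x,x^2/d)$, where $x=(n-d/2)_+$. By (2), the required sample size is
$$\frac d2+\Theta\Big(\sqrt{d/\rho}+\frac1\rho\Big).$$
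It is asymptotic to $d/2$ whenever $d\rho\to\infty$.

Now let $\kappa_i^2=i^{-a}$, with $a$ fixed and $d\to\infty$. If $0<a<1$ and $d/2<n\le3d/4$, then $\Delta$ is of order $x^2d^{-1-a}$. The required sample size is thus $d/2+\Theta(d^{(1+a)/2})$. If $a>1$, the second term in (1) tends to zero, and $\rho$ is of order $1/d$. The required sample size is then $d+\Theta(d)$.

### 5.3 Non-normal sources

When no coordinates are discarded, the power bound does not need normality. The next result covers, for instance, arbitrary invertible mixtures of independent binary and other digital signals.

**Theorem 5.2.** *Let $Z=AS$ with $A$ invertible. Suppose $S$ has independent centred components with $\mathbb E|S^{(i)}|^2=1$ and $\mathbb E\exp(|S^{(i)}|/K_0)\le2$. If $Z$ has degree of impropriety $\rho>0$ and $n\ge d+C_{\alpha,\beta,K_0}/\rho$, the test based on $R_{n-d}$ has power at least $\beta$.*

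**Proof.** Put $r=m$, let constants depend on $K_0$, and rotate the sources so that their pseudo-variances are non-negative.

The bounds on quadratic forms at the start of the proof of Lemma 4.1 remain valid; see [2, Lemma B.26], whose proof also covers $g^\top Mg$. If $Qg=0$, let $u$ be a fixed unit vector in the range of $Q$. Then (12) still holds. This case occurs at some step with probability at most $C/m$, and otherwise the recursion ends at $Q_r$.

The two uses of Wick's formula in Lemma 4.1 acquire the extra terms
$$\chi\sum_jB^\circ_{jj}Q_{jj}\qquad\text{and}\qquad\chi\sum_j|(\bar QQ)_{jj}|^2,$$
where $\chi=\mathbb E|g_1|^4-2-\theta^2$. Both are $O(U)$. This adds $O(\tau s^{-2})$ to (8), leaves (9)–(11) unchanged, and adds a constant to the bound on $\|\varepsilon\|_2$ in (17). Thus $\mathbb P(Y_r<m\rho/8)\le C(m\rho)^{-1/2}$, as before.

It remains to replace Lemma 2.1. Apply (12) and (13) to $M=Qe_ke_j^\top Q$, where the $e_j$ are the standard basis vectors. Its Frobenius norm is $a=\sqrt{Q_{jj}Q_{kk}}$, and $|\operatorname{tr}M|\le a$. Hence $u_j\bar u_k-Q_{jk}/s$ is the sum of a centred $O(a/s)$ term and an $O(as^{-3/2})$ term.

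For $j=k$, one step therefore multiplies the $q$th moment of $Q_{jj}$ by at most $1-q/s+C_qs^{-3/2}$. So $Q_{jj}=O(s/n)$ at rank $s$. One step changes $Q/s$ by $-(uu^{\mathrm H}-Q/s)/(s-1)$, and Burkholder's inequality gives
$$\Big\|(Q_r)_{jk}-\frac rn\delta_{jk}\Big\|_4\le\frac{Cr}n\Big\{\Big(\sum_{s=r+1}^ns^{-2}\Big)^{1/2}+\sum_{s=r+1}^ns^{-3/2}\Big\}\le C\sqrt{w_r/n}.$$
Consequently, both $\sum_j(H_r)_{jj}^2$ and $v=\sum_{j\ne k}|(H_r)_{jk}|^4$ have bounded expectation. Since $R_r\ge Y_r-\sum_j(H_r)_{jj}^2$ and the critical value is at most $\sqrt{v/\alpha}$, the assertion follows. ∎

For $K_0\ge2$, this class contains the normal laws. By Theorem 5.1, the order $1/\rho$ of $n-d$ is then optimal whenever $\rho\le cd^{-1/2}$. Whether the bounds for $n<d$ also extend to non-normal sources is left open.

## References

[1] S. A. Andersson and M. D. Perlman. Two testing problems relating the real and complex multivariate normal distributions. *J. Multivariate Anal.* 15 (1984), 21–51.

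[2] Z. Bai and J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[3] I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90 (1999), 5–43.

[4] S. G. Bobkov and F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163 (1999), 1–28.

[5] F. Chatelain, N. Le Bihan and J. H. Manton. Asymptotic regime for impropriety tests of complex random vectors. arXiv:1904.12810.

[6] J. Eriksson and V. Koivunen. Complex random vectors and ICA models: identifiability, uniqueness, and separability. *IEEE Trans. Inform. Theory* 52 (2006), 1017–1029.

[7] T. Hasija, C. Lameiro and P. J. Schreier. Determining the dimension of the improper signal subspace in complex-valued data. arXiv:1707.01451.

[8] N. Henze, P. Lafaye de Micheaux and S. G. Meintanis. Tests for circular symmetry of complex-valued random vectors. arXiv:2009.09216.

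[9] I. M. Johnstone and A. Onatski. Testing in high-dimensional spiked models. *Ann. Statist.* 48 (2020), 1231–1254.

[10] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.

[11] E. S. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[12] A. Ramdas, D. Isenberg, A. Singh and L. Wasserman. Minimax lower bounds for linear independence testing. arXiv:1601.06259.

[13] P. J. Schreier. Bounds on the degree of impropriety of complex random vectors. *IEEE Signal Process. Lett.* 15 (2008), 190–193.

[14] R. C. Thompson. Principal submatrices IX: Interlacing inequalities for singular values of submatrices. *Linear Algebra Appl.* 5 (1972), 1–12.

[15] A. T. Walden and P. Rubin-Delanchy. On testing for impropriety of complex-valued Gaussian vectors. *IEEE Trans. Signal Process.* 57 (2009), 825–834.
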